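\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dG}{\mathsf{d}_G}
\newcommand{\dr}{\mathsf{d}_r}
\newcommand{\dhat}{\hat{\mathsf{d}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

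\title{Semi-Supervised Learning with the $p$-Dirichlet Energy\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few labels can be extended to a data distribution in $\bbR^d$ by minimising a density-weighted $p$-Dirichlet energy with $p>d$. Crook, Hurst, Sch\"onlieb, Thorpe and Zygalakis proposed to estimate the density and then solve the continuum problem, and asked whether this can be done when $d$ is large. We show that it can for mixtures of nonparametric Markov random fields on $[0,1]^d$, whenever $p/d$ is bounded away from one. For any fixed accuracy in $L^\infty$, the minimiser can be estimated from a number of samples that does not depend on $d$. If the coordinates interact along a pixel grid or a planar graph of bounded degree, it can also be computed in $O(d)$ operations, with a very large constant. In contrast, the usual geometric graph can mislabel every data point until the sample size is exponential in $d$. Without structure on the density every estimator needs exponentially many samples, and for general interactions of bounded degree the computation is NP-hard. The proofs rest on a dimension-free stability estimate and on a reduction to Lipschitz learning in an entropy-weighted Wasserstein metric.
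\end{abstract}

\section{Introduction}

In semi-supervised learning one knows the labels $y_1,\dots,y_N$ of a few points $a_1,\dots,a_N$ in a domain $\Omega\subset\bbR^d$. One also has unlabelled samples $X_1,\dots,X_n$ from an unknown density $\rho$, and wishes to extend the labels in a way that respects $\rho$. A standard method~\cite{zhu,elalaoui} joins all of the points in a graph and minimises
\begin{equation}\label{eq:graph}
\sum_{x,z}\eta(|x-z|)\,|f(x)-f(z)|^p \qquad\text{subject to } f(a_i)=y_i,
\end{equation}
where $\eta\geq0$ is non-increasing. If $p>d$ and the length scale of $\eta$ shrinks suitably as $n\to\infty$, the solutions converge~\cite{slepcev} to the minimiser $u_\rho$ of
\begin{equation}\label{eq:cont}
\int_\Omega|\nabla f|^p\rho^2\dd x \qquad\text{subject to } f(a_i)=y_i.
\end{equation}

Crook, Hurst, Sch\"onlieb, Thorpe and Zygalakis~\cite{crook} dispense with the graph. They insert a density estimate into~\eqref{eq:cont} and solve the resulting PDE. They prove consistency for fixed $d$ and compute with $d=2$. Because their meshes grow exponentially with $d$, they leave open the problem of finding the minimiser in high dimensions, possibly under further assumptions on $\rho$~\cite[Section~5.3]{crook}. The objective of this paper is to solve that problem.

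There are three apparent obstacles. Uniform density estimation needs exponentially many samples. Meshes need exponentially many nodes. Finally, $p$ grows with $d$, so the equation becomes more and more degenerate and its solution depends on regions of exponentially small probability. We overcome all three for mixtures of Markov random fields, a class which includes clustered data and low-dimensional manifolds observed with noise of order one in every coordinate. For fixed accuracy, our estimator uses $O(1)$ samples as $d\to\infty$, and for interactions such as those between neighbouring pixels it takes $O(d)$ operations. On the same class the graph method~\eqref{eq:graph} can need of order $e^d$ samples. In this sense the strategy of~\cite{crook}, although designed for low dimensions, is exponentially better than the graph in high dimensions. Our results concern the dependence on $d$: the constant in the operation count is far too large for the scheme to be run as it stands.
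\vspace{\baselineskip}

Earlier work on large problems has mostly dealt with large $n$. There are fast solvers for~\eqref{eq:graph}, see~\cite{flores,livne}, and convergence rates for related $p$-Laplacian models in fixed dimension~\cite{weihs}. For $p=2$, Cabannes, Pillaud-Vivien, Bach and Rudi~\cite{cabannes} obtain dimension-independent exponents for a kernel regression method with a growing number of labels. Also for $p=2$, Zhong, Korolev and Thorpe~\cite{zhong} prove pointwise convergence of graph energies for Gaussian data in a Hilbert space. Vandermeulen, Tai and Aragam~\cite{vandermeulen} show that Markov structure alleviates the curse of dimensionality for density estimation in total variation, where the sample size must still grow with $d$. We know of no earlier bound for~\eqref{eq:cont} with full-dimensional data, on either samples or operations, that is subexponential in $d$.

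Our first analytical result says that $u_\rho$ barely changes when $\rho$ is multiplied by a factor as large as $e^{o(p)}$. A very crude density estimate is therefore enough. The proof combines a change of unknown, familiar from comparison principles such as~\cite{barles}, with an exponential test function in the spirit of Agmon~\cite{agmon}. The same freedom lets us cut the interactions into small blocks, as in the approximation schemes of Lipton and Tarjan~\cite{lipton}, and so create a large symmetry group.

Our second analytical result identifies the symmetrised problem as Lipschitz learning for a metric that depends on $\rho$. The closest work is that of Bungert~\cite{bungert}, who bounds the distance between $p$-harmonic and $\infty$-harmonic functions by a power of $d/p$. Here $d/p$ need not be small, and the limit is different. We use the finite difference comparison method of Armstrong and Smart~\cite{armstrong,smart}, as it is applied in~\cite{bungert,bcr}. What is new is the metric, and the proof that minimisers nearly satisfy comparison with its cones. The metric approximates an invariant version of the $p$-resistance or $d_p$ distance~\cite{alamgir,lee}, and we analyse it with a weighted form of Wang's dimension-free Harnack inequality~\cite{wang}.
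\vspace{\baselineskip}

Section~\ref{sec:main} contains the assumptions and the statements. The two analytical results are proved in Section~\ref{sec:min}, and the density estimate is analysed in Section~\ref{sec:dens}. Section~\ref{sec:scheme} assembles the scheme, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Setting and Main Results}\label{sec:main}

\subsection{Notation}

We work on $\Omega=[0,1]^d$ with the norm $\|x\|=|x|/\sqrt d$, so that $\Omega$ has volume and diameter one. Unless stated otherwise, lengths and Lipschitz constants refer to this norm. We write $B(x,r)=\{z\in\Omega:\|z-x\|\le r\}$ and $Df=\sqrt d\,\nabla f$, so that $|Df|$ is the slope of $f$. The vector of ones is $\one$, and $\osc f=\sup f-\inf f$. Functions in $W^{1,p}(\Omega)$, $p>d$, are identified with their continuous representatives. Such a function is \emph{admissible} if $f(a_i)=y_i$ for all $i$.

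The constants $C,c>0$ never depend on $d$, $p$ or $N$. They may depend on the parameters $\kappa,s,k,L,m,c_0,A$ introduced below. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.

\subsection{Energies and Densities: Setup}

\begin{definition}
For bounded measurable $V:\Omega\to\bbR$ let
\[ [f]_V=\Big(\int_\Omega|Df|^pe^{pV}\dd x\Big)^{1/p}. \]
We denote by $u_V$ the admissible function that minimises $[\cdot]_V$.
\end{definition}

The minimiser exists by the direct method and is unique by strict convexity. Adding a constant to $V$ does not change it, and $u_\rho=u_V$ for $V=\frac2p\log\rho$.

\begin{definition}
An \textbf{interaction graph} is a graph on the coordinates $\{1,\dots,d\}$. Let $I_i$ consist of $i$ and its neighbours. Given $L\ge1$, the class $\cQ$ of \textbf{Markov random fields} consists of the probability densities
\[ q(x)\propto\exp\Big(\sum_{i=1}^d\phi_i(x_{I_i})\Big),\qquad x\in\Omega, \]
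whose potentials $\phi_i:[0,1]^{I_i}\to\bbR$ are $L$-Lipschitz for the maximum norm. For positive continuous densities we set $\Delta(q,q')=\frac1d\|\log q-\log q'\|_{L^\infty(\Omega)}$.
\end{definition}

The potentials may all be different, and we require no decay of correlations. Our assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $d\ge2$ and $\kappa d\le p<\infty$, where $\kappa>1$. We put $\beta=1-1/\kappa$.
\item\label{A2} The labels satisfy $y_i\in[0,1]$, and $\|a_i-a_j\|\ge s>0$ for $i\ne j$.
\item\label{A3} The interaction graph is known and $|I_i|\le k$ for all $i$. The samples are i.i.d.\ with density $\rho=\int_\cQ q\dd\pi(q)$, where $\pi$ is an unknown Borel probability measure on $(\cQ,\Delta)$.
\item\label{A4} There are $m\ge0$ and $c_0>0$ such that $\pi\{q':\Delta(q,q')\le t\}\ge c_0t^m$ for all $t\in(0,1]$ and all $q$ in the support of $\pi$.
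\item\label{A5} For each $\delta>0$ one can, in $b(\delta)d$ operations, partition the coordinates into blocks of size at most $b(\delta)$ so that all but $\delta d$ of the sets $I_i$ lie within a single block. The function $b$ does not depend on $d$.
\end{enumerate}

Assumption~\ref{A4} holds with $m=0$ for finite mixtures with weights at least $c_0$. It also holds for noisy manifolds, where $q_\theta(x)\propto\exp(-|x-F(\theta)|^2/2\sigma^2)$ on $\Omega$, the map $F:[0,1]^m\to\Omega$ is Lipschitz and $\theta$ is uniform. Assumption~\ref{A5} is used only for computation. It holds for time series and pixel grids with interactions of bounded range, by tiling, and for planar graphs of bounded degree~\cite{lipton,goodrich}. If $p/d\to1$ the minimiser collapses to a constant (Remark~\ref{rem:collapse}), which is the reason for~\ref{A1}.

Two continuous probability densities on $\Omega$ agree somewhere, so
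\begin{equation}\label{eq:osc}
d\,\Delta(q,q')\le\osc\log(q/q').
\end{equation}
In particular $|\log q|\le Ld$ for $q\in\cQ$. Each coordinate enters at most $k$ potentials, so $\log q$ is $kLd$-Lipschitz. Both bounds pass to mixtures. Hence $V=\frac2p\log\rho$ is bounded by $2L$ and is $2kL$-Lipschitz.

\subsection{Complexity in High Dimensions}

\begin{theorem}[Dimension-free sample size]\label{thm:samples}
Assume \ref{A1}--\ref{A4} and let $0<\eps<\frac12$. There are a number $n_\eps$, depending only on $\eps,\kappa,s,k,L,m,c_0$, and a density estimate $\hat\rho$ based on $n_\eps$ samples, such that with probability at least $1-\eps$
\[ \|u_{\hat\rho}-u_\rho\|_{L^\infty(\Omega)}\le\eps. \]
If $d\ge\eps^{-C}$, or if $\rho\in\cQ$, then $\eps^{-C}$ samples suffice.
\end{theorem}

\begin{theorem}[Cost linear in the dimension]\label{thm:time}
Assume \ref{A1}--\ref{A5} and let $0<\eps<\frac12$. There are a constant $K$, depending only on $\eps,N,\kappa,s,k,L,m,c_0$ and $b(\cdot)$, and an algorithm that uses at most $K$ samples and $Kd$ operations to construct a function $\hat u$ such that with probability at least $1-\eps$
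\[ \|\hat u-u_\rho\|_{L^\infty(\Omega)}\le\eps. \]
Each evaluation of $\hat u$ takes at most $Kd$ operations.
\end{theorem}

Reading one data point already takes $d$ operations. The next theorem shows that the graph method has no such guarantee, and that neither of our two structural hypotheses can simply be dropped.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\kappa>1$ and let $p=\kappa d$, $N=2$, $y_1=0$, $y_2=1$ and $s=0.4$. There are constants $k,L$ for which the following hold. In (i) and (ii), $d$ is any multiple of $4$.
\begin{enumerate}[label=(\roman*)]
\item There are labelled points and a product density $\rho\in\cQ$ such that, with probability at least $1-ne^{-d}$, the following is true. For every non-increasing $\eta$ that gives a connected graph, the minimiser $f$ of~\eqref{eq:graph} satisfies
\[ f(X_j)\le0.5\quad\text{while}\quad u_\rho(X_j)\ge0.9\qquad\text{for all } j=1,\dots,n. \]
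\item For the same labelled points, suppose that an estimator finds $u_\rho(\one)$ to within $\frac13$, with probability at least $\frac23$, whenever $\frac1d\log\rho$ is $L$-Lipschitz. Then it uses at least $e^d/3$ samples.
\item Given an interaction graph with $|I_i|\le k$, explicit piecewise polynomial potentials of some $\rho\in\cQ$, the labelled points and a point $x$, it is NP-hard to distinguish $u_\rho(x)\le0.1$ from $u_\rho(x)\ge0.9$.
\end{enumerate}
\end{theorem}

\subsection{Large Dimension Asymptotics for Dirichlet Energies}

The following two results do not involve Markov structure.

\begin{theorem}[Stability]\label{thm:stab}
Assume \ref{A1}. Let $|V|,|\tilde V|\le A$ and $|V-\tilde V|\le\delta\le\frac12$. Let $u$ and $\tilde u$ minimise $[\cdot]_V$ and $[\cdot]_{\tilde V}$ subject to $u(a_i)=y_i$ and $\tilde u(\tilde a_i)=y_i$, where both sets of constraints satisfy \ref{A2}. Then
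\[ \|u-\tilde u\|_{L^\infty(\Omega)}\le C\sqrt{\delta\log(1/\delta)}+C\max_i\|a_i-\tilde a_i\|^\beta, \]
where $C$ depends only on $\kappa$, $s$ and $A$.
\end{theorem}

Uniform convexity of the energy would give only a power $\delta^{O(1/p)}$, which is of no use when $d$ is large. For the second result we assume:
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $|V|\le A$ and $V$ is $A$-Lipschitz.
\item\label{B2} $G$ is a group of coordinate permutations that leaves $V$ invariant and fixes each $a_i$.
\end{enumerate}

\begin{definition}
Let $\dG(x,z)=\min_{g\in G}\|x-gz\|$. For $r>0$ let $M(r)$ be the least number of sets of $\dG$-diameter at most $r$ that cover $\Omega$, and put
\[ \vol_r(x)=\Vol\{z\in\Omega:\dG(x,z)\le r\},\qquad \omega_r=e^{-V}\vol_r^{-1/p}. \]
The \textbf{entropy-weighted distance} $\dr(x,z)$ is the infimum of the weighted length $\int\omega_r(\gamma)\|\gamma'\|$ over Lipschitz curves $\gamma$ in $\Omega$ from $x$ to the orbit $Gz$.
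\end{definition}

Both $\dG$ and $\dr$ are metrics on the space of orbits. When $G$ is the full symmetric group, $\dG$ is the $2$-Wasserstein distance between the empirical measures of the coordinates. In that case $\frac1d\log\vol_r$ is a local entropy, and $M(r)$ is bounded independently of $d$.

\begin{theorem}[Reduction to Lipschitz learning]\label{thm:red}
Assume \ref{A1}, \ref{A2}, \ref{B1} and \ref{B2}. There are $\tau_0,C>0$, depending only on $\kappa,s,A$, with the following property. Let $0<\tau\le\tau_0$, $\zeta=\tau^6$ and $r=\zeta^{2/\beta}$, and suppose that $M(r)^{1/p}\le1+\zeta$. Let $\cZ\subset\Omega$ be a finite set that contains the $a_i$ and is $\zeta$-dense for $\dr$. Let $\dhat$ be a symmetric function with $|\dhat-\dr|\le\zeta$ on $\cZ\times\cZ$, and write $x\sim z$ if $\dhat(x,z)\le\tau$. Then the problem
\begin{equation}\label{eq:lip}
v(x)=y_i\ \text{ if }\dhat(x,a_i)\le3\tau,\qquad 2v(x)=\max_{z\sim x}v(z)+\min_{z\sim x}v(z)\ \text{ at all other }x\in\cZ
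\end{equation}
has a unique solution, and $|u_V-v|\le C\tau$ on $\cZ$.
\end{theorem}

In fixed dimension the limit $p\to\infty$ forgets the density. Here the density survives through the factor $e^{-V}=\rho^{-2/p}$.

\section{Convergence of Minimisers}\label{sec:min}

We need Morrey's inequality with a constant that does not depend on the dimension.

\begin{lemma}\label{lem:morrey}
Assume \ref{A1}. If $f\in W^{1,p}(\Omega)$ and $\|x-z\|\le r\le1$, then
\[ |f(x)-f(z)|\le\frac3\beta\,r^\beta\,\|Df\|_{L^p(B(x,2r))}. \]
\end{lemma}

\begin{proof}
By density we may take $f$ smooth. Let $F(x,t)=\int_\Omega f((1-t)x+ty)\dd y$. The set $(1-t)x+t\Omega$ has volume $t^d$ and lies in $B(x,t)$, and $t^{-d/p}\le t^{\beta-1}$ for $t\le1$. By H\"older's inequality, both $|\partial_tF|$ and $|D_xF|$ are therefore at most $t^{\beta-1}\|Df\|_{L^p(B(x,t))}$. Integrate along the segments $(x,0)\to(x,r)\to(z,r)\to(z,0)$.
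\end{proof}

Under \ref{A2} the labels have a $1/s$-Lipschitz extension. Together with truncation and Lemma~\ref{lem:morrey}, this shows that if $|V|\le A$ then
\begin{equation}\label{eq:apriori}
0\le u_V\le1,\qquad [u_V]_V\le e^A/s,\qquad |u_V(x)-u_V(z)|\le C\|x-z\|^\beta.
\end{equation}

\begin{remark}\label{rem:collapse}
Suppose instead of \ref{A1} that $p\ge d+1$, and let $\alpha=\frac{p-d}{p-1}\geq\frac1p$. The function $f=\sum_iy_i(1-(2\|x-a_i\|/s)^\alpha)_+$ is admissible. Polar coordinates give $\|Df\|_{L^p}^p\le NC^p\alpha^{p-1}$, and $N\le C^d$ by \ref{A2}. Hence $\|Du_\rho\|_{L^p}\le C\alpha$. Integration along segments gives $\iint|u(x)-u(z)|^p\dd x\dd z\le2^d\|Du\|_{L^p}^p$. As $\rho\le e^{Ld}$, it follows that $u_\rho$ is within $C(1-d/p)$ of a constant in $L^p(\rho)$, with $C=C(s,L)$.
\end{remark}

\subsection{Stability with Respect to the Weight}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
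Let $\lambda=\sqrt{20\delta\log(1/\delta)}$. We may assume $0<\lambda\le\frac12$. Define
\[ U=u+\tfrac\lambda2u^2,\qquad J=e^{pV}|DU|^{p-2}DU,\qquad E=e^V|DU|. \]
Define $\tilde U=\tilde u-\frac\lambda2\tilde u^2$, and let $\tilde J,\tilde E$ be the corresponding quantities for $\tilde U,\tilde V$. The measure $\dd\nu=(E^p+\tilde E^p)\dd x$ satisfies $\nu(\Omega)^{1/p}\le C$ by~\eqref{eq:apriori}.

Let $\Gamma$ be the set of all $a_i$ and $\tilde a_i$, and let $0\le\varphi\in W^{1,p}(\Omega)$ vanish on $\Gamma$. We test the Euler--Lagrange equations of $u$ and $\tilde u$ with $(1+\lambda u)^{p-1}\varphi$ and $(1-\lambda\tilde u)^{p-1}\varphi$ respectively, and subtract. This gives
\begin{equation}\label{eq:strict}
\int_\Omega(J-\tilde J)\cdot D\varphi\dd x=-(p-1)\lambda\int_\Omega\varphi\Big(\frac{E^p}{(1+\lambda u)^2}+\frac{\tilde E^p}{(1-\lambda\tilde u)^2}\Big)\dd x\le-\frac{p\lambda}5\int_\Omega\varphi\dd\nu.
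\end{equation}
On the other hand, $E^{p-1}\tilde E+\tilde E^{p-1}E\le E^p+\tilde E^p$, so that pointwise
\begin{equation}\label{eq:mono}
(J-\tilde J)\cdot(DU-D\tilde U)\ge E^p+\tilde E^p-e^\delta\big(E^{p-1}\tilde E+\tilde E^{p-1}E\big)\ge-2\delta(E^p+\tilde E^p).
\end{equation}
Put $w=U-\tilde U-\max_\Gamma(U-\tilde U)$ and $t=p\lambda/(20\delta)$, and choose $\varphi=(e^{tw}-1)_+$. Then $D\varphi=t(\varphi+1)Dw$ on $\{w>0\}$ and $D\varphi=0$ a.e.\ elsewhere. By \eqref{eq:strict} and \eqref{eq:mono},
\[ \frac{p\lambda}5\int\varphi\dd\nu\le2\delta t\int(\varphi+1)\dd\nu=\frac{p\lambda}{10}\int(\varphi+1)\dd\nu. \]
Thus $\int(\varphi+1)\dd\nu\le2\nu(\Omega)$, and Markov's inequality gives
\[ \nu\{w>\lambda\}\le2e^{-t\lambda}\nu(\Omega)=2\delta^p\nu(\Omega). \]
Since $|Dw|\le e^A(E+\tilde E)$, we obtain $\|D(w-\lambda)_+\|_{L^p}\le C\delta$. The function $(w-\lambda)_+$ vanishes on $\Gamma$, so Lemma~\ref{lem:morrey} gives $w\le\lambda+C\delta$ on $\Omega$. Therefore $u-\tilde u\le\max_\Gamma(u-\tilde u)+C\lambda$. By~\eqref{eq:apriori}, $|u-\tilde u|\le C\max_i\|a_i-\tilde a_i\|^\beta$ on $\Gamma$. Exchanging $u$ and $\tilde u$ completes the proof.
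\end{proof}

\subsection{Convergence to Lipschitz Learning}

In this subsection we assume \ref{A1}, \ref{A2}, \ref{B1} and \ref{B2}. We first note that
\begin{equation}\label{eq:doubling}
\vol_{r'}(x)\le(r'/r)^d\vol_r(x)\qquad\text{for }0<r\le r'.
\end{equation}
Indeed, the Voronoi cells in $\Omega$ of the points of $Gx$ are convex and overlap in null sets. Contracting each cell towards its own point by the factor $r/r'$ maps the cell into itself, and maps $\{\dG(x,\cdot)\le r'\}$ into $\{\dG(x,\cdot)\le r\}$. Since $\vol_1=1$ and $\vol_r(z)\le\vol_{r+\dG(x,z)}(x)$, it follows that for $r\le1$
\begin{equation}\label{eq:omega}
e^{-A}\le\omega_r\le e^A/r,\qquad |\log\omega_r(x)-\log\omega_r(z)|\le(A+1/r)\,\dG(x,z).
\end{equation}
The next proposition says that, on invariant functions, $[\cdot]_V$ behaves like the Lipschitz seminorm of $\dr$.

\begin{proposition}\label{prop:metric}
Let $0<r\le1$.
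\begin{enumerate}[label=(\roman*)]
\item For all $x\in\Omega$ we have $[\dr(x,\cdot)]_V\le M(r)^{1/p}$.
\item If $M(r)^{1/p}\le2$, then $\dr\le C$, and every $G$-invariant $f\in W^{1,p}(\Omega)$ satisfies
\[ |f(x)-f(z)|\le[f]_V\big(\dr(x,z)+Cr^{\beta/2}\big)\qquad\text{for all }x,z\in\Omega. \]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The slope of $\dr(x,\cdot)$ is at most $\omega_r$, so $[\dr(x,\cdot)]_V^p\le\int_\Omega\vol_r^{-1}$. On a closed set $S$ of $\dG$-diameter at most $r$ we have $\vol_r\ge\Vol(S)$. Each such set therefore contributes at most $1$ to the integral.

(ii) The bound $\dr\le C$ follows from (i) and Lemma~\ref{lem:morrey}. Let $\Pi:\bbR^d\to\Omega$ replace each coordinate by its distance to $2\mathbb Z$. This map is $1$-Lipschitz, is the identity on $\Omega$, and commutes with $G$. Let $R=\sqrt r$, let $\xi$ be a standard Gaussian vector, and put
\[ Pf(x)=\bbE f(\Pi(x+R\xi)). \]
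The operator $P$ is the Neumann heat semigroup at time $R^2/2$. It preserves $G$-invariance and integrals over $\Omega$. By Lemma~\ref{lem:morrey},
\begin{equation}\label{eq:Pf}
|Pf-f|\le CR^\beta[f]_V.
\end{equation}

Let $F=e^V|Df|$. Fix $x,z\in\Omega$ with $\|x-z\|\le r$. Put $h=(z-x)/R$ and $Y=\exp(h\cdot\xi-|h|^2/2)$, and note that $|h|^2\le dr\le pr$. Translating the Gaussian gives $\bbE[F^p(\Pi(x+R\xi))Y]=P(F^p)(z)$. By \ref{B1} and H\"older's inequality, using $\frac1p+\frac14+\frac14\le1$,
\[ e^{V(x)}|DPf(x)|\le\bbE\big[F(\Pi(x+R\xi))\,e^{AR\|\xi\|}\big]\le\big(P(F^p)(z)\big)^{1/p}\big(\bbE Y^{-4/p}\big)^{1/4}\big(\bbE e^{4AR\|\xi\|}\big)^{1/4}. \]
Here $\bbE Y^{-4/p}=\exp(8|h|^2/p^2+2|h|^2/p)\le e^{6r}$. Gaussian concentration gives $\bbE e^{t\|\xi\|}\le e^{t+t^2/2}$ for $t\ge0$. Hence
\begin{equation}\label{eq:harnack}
e^{pV(x)}|DPf(x)|^p\le(1+CR)^p\,P(F^p)(z).
\end{equation}
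The right-hand side is $G$-invariant, so \eqref{eq:harnack} holds for every $z$ with $\dG(x,z)\le r$. Integrating over these $z$ gives
\[ \vol_r(x)\,e^{pV(x)}|DPf(x)|^p\le(1+CR)^p[f]_V^p, \]
that is, $|DPf|\le(1+CR)[f]_V\,\omega_r$. The invariant function $Pf$ is thus Lipschitz for $\dr$ with constant $(1+CR)[f]_V$. We conclude by \eqref{eq:Pf} and $\dr\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
By uniqueness, $u=u_V$ is $G$-invariant. Proposition~\ref{prop:metric} and \eqref{eq:apriori} give
\begin{equation}\label{eq:ulip}
|u(x)-u(z)|\le C(\dr(x,z)+\zeta).
\end{equation}
Let $\Gamma\subset\cZ$ be the set on which $v$ is prescribed. The prescriptions do not conflict for small $\tau$, because $\dr(a_i,a_j)\ge e^{-A}s$ for $i\neq j$.

A curve of weighted length at most $j(\tau-3\zeta)$ can be cut into $j$ arcs of equal weighted length. Moving the endpoints of the arcs by at most $\zeta$ to points of $\cZ$ produces a path with $j$ edges. Hence the graph is connected, with diameter at most $C/\tau$. On a finite connected graph the problem~\eqref{eq:lip} has a unique solution, which takes values in $[0,1]$ and can be computed in time polynomial in $|\cZ|$, see~\cite{kyng}. Note that $x\sim x$, which does not affect the equation. We write
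\[ S^+f(x)=\max_{z\sim x}f(z)-f(x),\qquad S^-f(x)=f(x)-\min_{z\sim x}f(z). \]

\emph{Part 1: comparison with cones.} Fix $x\in\cZ\setminus\Gamma$, so that $\dr(x,a_i)>2\tau$ for all $i$. Let
\[ H=\max\{u(z)-u(x):z\in\Omega,\ \dr(x,z)\le2\tau\},\qquad \psi=u(x)+\frac H{2\tau}\dr(x,\cdot). \]
By~\eqref{eq:ulip}, $0\le H\le C\tau$. Let $\varphi=(u-\psi)_+$ on $\{\dr(x,\cdot)<2\tau\}$ and $\varphi=0$ elsewhere. Since $u\le\psi$ on the relative boundary of this set, $\varphi$ belongs to $W^{1,p}(\Omega)$. It is invariant, and it vanishes at $x$ and at each $a_i$. Passing from $(u,\psi)$ to $(u-\varphi,\psi+\varphi)$ exchanges the two functions on $\{\varphi>0\}$, so
\[ [u-\varphi]_V^p+[\psi+\varphi]_V^p=[u]_V^p+[\psi]_V^p. \]
Minimality of $u$ and Proposition~\ref{prop:metric}(i) now give $[\psi+\varphi]_V\le[\psi]_V\le(1+\zeta)H/(2\tau)$. If $z\sim x$, then $\dr(x,z)\le\tau+\zeta$ and $u(z)\le(\psi+\varphi)(z)$. Applying Proposition~\ref{prop:metric}(ii) to $\psi+\varphi$ we find
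\begin{equation}\label{eq:cone}
u(z)-u(x)\le(1+\zeta)\frac H{2\tau}(\tau+C\zeta)\le\frac H2+C\zeta\qquad\text{for all }z\sim x.
\end{equation}

\emph{Part 2: an approximate subsolution.} Define $U$ on $\cZ$ by $U(x)=\max_{z\sim x}u(z)$. Let $x$ and $H$ be as in Part~1, and let $z^*$ attain the maximum that defines $H$. Take a curve from $x$ to $Gz^*$ of weighted length at most $2\tau+\zeta$, and stop it if this length reaches $2\tau-6\zeta$. We obtain $x\sim z_1\sim z_2$ with $\dr(z_2,z^*)\le8\zeta$. By~\eqref{eq:ulip},
\[ \max_{z\sim x}U(z)\ge u(z_2)\ge u(x)+H-C\zeta. \]
Moreover $\min_{z\sim x}U(z)\ge u(x)$, and $U(x)\le u(x)+H/2+C\zeta$ by~\eqref{eq:cone}. Therefore
\begin{equation}\label{eq:sub}
S^-U-S^+U\le C\tau^6\qquad\text{on }\cZ\setminus\Gamma.
\end{equation}

\emph{Part 3: a strict supersolution.} This construction follows~\cite{smart}. Let $\sigma=\tau^2$ and $\cZ_0=\{x\in\cZ\setminus\Gamma:S^+v(x)<\sigma\}$. Put $w=v$ outside $\cZ_0$. For $x\in\cZ_0$ put
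\[ w(x)=\min\{v(x_j)+j\sigma:\ x=x_0\sim\dots\sim x_j,\ \ x_0,\dots,x_{j-1}\in\cZ_0,\ \ x_j\notin\cZ_0\}. \]
Along such paths $v$ changes by less than $\sigma$ at each step, and there is one with $j\le C/\tau$. Hence $v\le w\le v+C\tau\le2$. Also $w(z)\le w(x)+\sigma$ whenever $z\in\cZ_0$ and $z\sim x$. We claim that
\begin{equation}\label{eq:patch}
S^-w\ge\max(\sigma,S^+w)\qquad\text{on }\cZ\setminus\Gamma.
\end{equation}
If $x\in\cZ_0$, the first step of an optimal path shows that $S^-w(x)\ge\sigma$. A neighbour $z\notin\cZ_0$ has $w(z)=v(z)<v(x)+\sigma\le w(x)+\sigma$, so $S^+w(x)\le\sigma$. If $x\notin\cZ_0\cup\Gamma$, let $t=S^\pm v(x)\ge\sigma$. Then $S^+w(x)\le t$. A neighbour $z$ with $v(z)=v(x)-t$ has $S^+v(z)\ge t$, so it lies outside $\cZ_0$, and $S^-w(x)\ge t$. This proves~\eqref{eq:patch}.

Let $g(y)=y-\tau y^2$, which is increasing on $[0,4]$ for $\tau\le\frac18$, and let $W=g(w)$. With $t=S^-w$, \eqref{eq:patch} gives
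\begin{equation}\label{eq:super}
S^-W-S^+W\ge2g(w)-g(w-t)-g(w+t)=2\tau t^2\ge2\tau^5\qquad\text{on }\cZ\setminus\Gamma.
\end{equation}

At a maximum point of $U-W$ we have $S^+U\le S^+W$ and $S^-U\ge S^-W$. For small $\tau$, \eqref{eq:sub} and \eqref{eq:super} force this point to lie in $\Gamma$. There $U-W\le C\tau$ by~\eqref{eq:ulip}. Hence $u\le U\le W+C\tau\le v+C\tau$ on $\cZ$. The same argument for $1-u$ and $1-v$ gives the opposite inequality.
\end{proof}

\section{Convergence of the Density Estimate}\label{sec:dens}

By Theorem~\ref{thm:stab} it is enough to estimate $\rho$ in the metric $\Delta$. In this section $\gamma=k^2+2$.

\subsection{Estimating a Single Field}

Although $\Delta$ compares densities at every point, including points that will never be sampled, it is controlled by the Hellinger affinity.

\begin{lemma}\label{lem:aff}
For all $q,q'\in\cQ$ we have $\int_\Omega\sqrt{qq'}\dd x\le\exp(-c\,d\,\Delta(q,q')^\gamma)$.
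\end{lemma}

\begin{proof}
Let $o_i\le2kL$ be the largest change in $\log(q/q')$ that can be produced by altering coordinate $i$ alone. By~\eqref{eq:osc}, $\sum_io_i\ge d\,\Delta(q,q')$. Such a change depends only on the coordinates in $S_i=\bigcup_{j\in I_i}I_j$, and $|S_i|\le k^2$. A greedy colouring splits the coordinates into at most $k^6$ classes, within each of which all distances in the interaction graph are at least $7$. By Jensen's inequality, one class $I$ satisfies
\[ \sum_{i\in I}o_i^\gamma\ge k^{-6}\,d\,\Delta(q,q')^\gamma. \]
The sets $S_i$, $i\in I$, are disjoint, and no $I_j$ meets two of them. Given the coordinates outside $\bigcup_{i\in I}S_i$, the conditional laws of $q$ and $q'$ are therefore products of densities $q_i$ and $q_i'$ on $[0,1]^{S_i}$. The logarithms of these densities are bounded and Lipschitz, with constants depending only on $k$ and $L$.

Whatever the conditioning, $\osc\log(q_i/q_i')\ge o_i$. Thus $|\log(q_i/q_i')|\ge o_i/4$ on a cube of side $co_i$, and
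\[ \int\sqrt{q_iq_i'}=1-\frac12\int\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2\le\exp(-co_i^\gamma). \]
Multiply over $i\in I$ and integrate over the remaining coordinates, whose two marginal laws have affinity at most one.
\end{proof}

The next lemma is a standard likelihood argument, compare~\cite{barron}.

\begin{lemma}\label{lem:select}
Let $q\in\cQ$ and $t>0$. Let $X_1,\dots,X_\ell$ be independent, with densities within $\Delta$-distance $t$ of $q$. Let $\cC\subset\cQ$ be a fixed finite set with $\log|\cC|\le t\ell d$ that contains a density within $\Delta$-distance $t$ of $q$. Then, with probability at least $1-e^{-t\ell d}$, every $q'\in\cC$ whose log-likelihood is within $t\ell d$ of the maximum over $\cC$ satisfies $\Delta(q,q')\le Ct^{1/\gamma}$.
\end{lemma}

\begin{proof}
Such a $q'$ satisfies $\prod_jq'(X_j)/q(X_j)\ge e^{-2t\ell d}$. The joint density of the samples is at most $e^{t\ell d}q^{\otimes\ell}$. By Markov's inequality applied to the square root of the product, this event has probability at most $e^{2t\ell d}(\int\sqrt{qq'})^\ell$ for each fixed $q'$. By Lemma~\ref{lem:aff}, this is at most $e^{-2t\ell d}$ if $c\Delta(q,q')^\gamma\ge4t$. Now sum over $\cC$.
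\end{proof}

Fix a small $\delta>0$. There is a finite family $\cF$ of $L$-Lipschitz functions of at most $k$ variables, with $\log|\cF|\le C\delta^{-k-1}$, such that every potential $\phi$ satisfies $\osc(\phi-\psi)\le\delta/2$ for some $\psi\in\cF$. To see this, round $\phi-\phi(0)$ to multiples $v_z$ of $\delta/8$ at the points $z$ of a grid of spacing at most $\delta/(16L)$, and take $\psi(x)=\min_z(v_z+L|x-z|_\infty)$.

Let $\cN\subset\cQ$ consist of the fields with potentials in $\cF$. When \ref{A5} holds we modify this definition. We take the partition given by \ref{A5} for $\delta/(2L)$, and we require $\phi_i=0$ whenever $I_i$ is not contained in a block. All members of $\cN$ are then products over the blocks. Each potential has oscillation at most $L$, so in either case \eqref{eq:osc} shows that
\begin{equation}\label{eq:net}
\cN\text{ is $\delta$-dense in }(\cQ,\Delta),\qquad\log|\cN|\le C\delta^{-k-1}d.
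\end{equation}

\subsection{Estimating a Mixture}

Our estimate resembles a kernel density estimate, but each sample chooses its own kernel from a list learned from other samples.

\begin{definition}\label{def:est}
Let $\ell=\lceil\delta^{-k-3}\rceil$ and $n=\lceil\ell\delta^{-m-1}\rceil$, and take $2n$ samples.
\begin{enumerate}
\item For each $S\subset\{1,\dots,n\}$ of size $\ell$, choose $q_S\in\cN$ that maximises $\sum_{j\in S}\log q(X_j)$ to within $\delta\ell d$. Let $\cC$ be the set of all $q_S$.
\item For $n<j\le2n$, choose $\hat q_j\in\cC$ that maximises $\log q(X_j)$ to within $\delta d$.
\end{enumerate}
The \textbf{learned kernel density estimate} is $\hat\rho=\frac1n\sum_{j=n+1}^{2n}\hat q_j$.
\end{definition}

\begin{proposition}\label{prop:dens}
Assume \ref{A3} and \ref{A4}. If $\delta\le c$ and $d\ge\ell\delta^{-1}\log n$, then $\Delta(\hat\rho,\rho)\le C\delta^{1/\gamma^2}$ with probability at least $1-\delta$.
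\end{proposition}

\begin{proof}
Let $\Sigma$ be the support of $\pi$. We generate $X_j$ by first drawing $Q_j$ from $\pi$ and then drawing $X_j$ from $Q_j$. By \ref{A4}, a maximal $\delta$-separated subset $\{q^1,\dots,q^J\}$ of $\Sigma$ has $J\le C\delta^{-m}$. Each closed ball of radius $\delta$ about a $q^i$ has mass at least $c_0\delta^m\ge8\ell/n$. By Chernoff's bound, except with probability $2Je^{-\ell}$, each of these balls contains at least $\ell$ of the $Q_j$ from each half of the sample. We condition on values of the $Q_j$ with this property.

For each $i$, apply Lemma~\ref{lem:select} with $t=\delta$, $q=q^i$ and the set $\cN$, to $\ell$ samples from the first half whose $Q_j$ lie in the ball about $q^i$. This is allowed by~\eqref{eq:net}. It shows that, except with probability $Je^{-\delta\ell d}$, every element of $\Sigma$ is within $C\delta^{1/\gamma}$ of $\cC$.

Condition also on the first half of the sample. We have $\log|\cC|\le\ell\log n\le\delta d$. So Lemma~\ref{lem:select} applies to each single sample $X_j$, $j>n$, with $q=Q_j$ and $t=C\delta^{1/\gamma}\geq\delta$. Except with probability $ne^{-\delta d}\le n^{1-\ell}$, it gives $\Delta(\hat q_j,Q_j)\le C\delta^{1/\gamma^2}$ for all $j>n$. The Hausdorff distance between $\{\hat q_j\}$ and $\Sigma$ is then at most $\delta':=C\delta^{1/\gamma^2}$. For small $\delta$ the three exceptional probabilities sum to at most $\delta$.

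Let $q^*(x)=\sup_{q\in\Sigma}q(x)$. Then
\[ n^{-1}e^{-\delta'd}q^*\le\hat\rho\le e^{\delta'd}q^*,\qquad c_0\delta^me^{-\delta d}q^*\le\rho\le q^*, \]
where the lower bound for $\rho$ comes from \ref{A4}. The result follows because $c_0\delta^m\ge n^{-1}\ge e^{-\delta d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $\delta=c\eps^{3\gamma^2}$ with $c$ small, and let $d_0=\ell\delta^{-1}\log n$. Both $2n$ and $d_0$ are at most $\eps^{-C}$. The functions $V=\frac2p\log\rho$ and $\hat V=\frac2p\log\hat\rho$ differ by at most $2\Delta(\hat\rho,\rho)$. For $d\ge d_0$ the claim therefore follows from Proposition~\ref{prop:dens} and Theorem~\ref{thm:stab}. If $\rho\in\cQ$, then for any $d$ we may take $\hat\rho=q_{\{1,\dots,\ell\}}$ and use Lemma~\ref{lem:select} with $t=\delta$ instead.

For $d<d_0$ we use a histogram with cubes of side $h$. Each cube has probability at least $(he^{-L})^{d_0}$. With a sample size depending only on $h,L,d_0,\eps$, all the empirical frequencies are within a factor $e^h$ of their means, with probability at least $1-\eps$. For the cube with centre $z$, let $V_z$ be $\frac2p$ times the logarithm of the histogram, so that $|V_z-V(z)|\le Ch$. Let $\hat V(x)$ be $\min_z(V_z+2kL\|x-z\|)$ truncated to $[-2L,2L]$. Then $\hat V$ is $2kL$-Lipschitz and $|\hat V-V|\le Ch$. Take $\hat\rho\propto e^{p\hat V/2}$ and apply Theorem~\ref{thm:stab} with $h$ small.
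\end{proof}

\section{The Numerical Scheme}\label{sec:scheme}

\subsection{A Solver for Symmetric Problems}

Suppose that the coordinates are partitioned into ordered blocks of size at most $b$. Suppose also that the blocks are sorted into at most $T$ \emph{types}, where blocks of one type have equal size. Let $G$ be the group that permutes the blocks within each type, keeping the order inside each block.

\begin{proposition}\label{prop:solver}
Assume \ref{A1}, \ref{A2}, \ref{B1} and \ref{B2} for this group. For each $\eps>0$ there is $K=K(\eps,N,\kappa,s,A,b,T)$ such that $Kd$ operations and $K$ evaluations of $V$ produce a function $\hat u$ with $|\hat u-u_V|\le\eps$ on $\Omega$. Each evaluation of $\hat u$ takes at most $Kd$ operations.
\end{proposition}

\begin{proof}
Choose $\tau$ so that the error in Theorem~\ref{thm:red} is at most $\eps/2$. This fixes $\zeta$ and $r$. We then choose, in this order, a small $h$ with $1/h$ an integer, a small $\theta$, and a large $p_0$. None of them depends on $d$ or $p$. In Parts 1--3 we assume $p\ge p_0$, and $C_r$ denotes constants that may also depend on $r$.

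\emph{Part 1: the net.} For each type $t$, divide the cube of possible values of a block into cells of side $h$. Let $n_t$ be the number of blocks of type $t$, and let $n_{t,j}(x)$ be the number of those on which $x$ takes a value in cell $j$. There are at most $H=Th^{-b}$ pairs $(t,j)$. Partition $\Omega$ into classes $\Omega_\alpha$ according to the vector $(\lfloor n_{t,j}(x)/(\theta d)\rfloor)_{t,j}$. There are at most $(1+1/\theta)^H$ classes.

If $x$ and $z$ are in the same class, then for some $g\in G$ the points $x$ and $gz$ take values in the same cell on all but $H\theta d$ blocks. Hence
\[ \dG(x,z)^2\le h^2+Hb\theta\le4h^2 \]
for small $\theta$. For $h\le r/4$ we get $M(r)\le(1+1/\theta)^H$, and so $M(r)^{1/p}\le1+\zeta$ if $p_0$ is large.

A class restricts each integer $n_{t,j}$ to an interval, and the only other constraints are $\sum_jn_{t,j}=n_t$. A greedy choice therefore decides whether the class is empty. If it is not, this choice gives a representative $z_\alpha$ whose blocks take values at cell centres. The number $\dG(z_\alpha,z_{\alpha'})^2$ is the value of a transport problem with at most $H$ sources and sinks, since such a problem with integer marginals has an integer solution. We can thus compute all these distances.

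\emph{Part 2: the weight.} The points with given counts $(n_{t,j})$ form a set of volume $h^d\prod_t\big(n_t!/\prod_jn_{t,j}!\big)$. By Stirling's formula, its logarithm is
\[ d\log h+\sum_tn_t\log\frac{n_t}d-\sum_{t,j}n_{t,j}\log\frac{n_{t,j}}d+O\big(H\log(d+1)\big). \]
Within a class the explicit part of this expression varies by at most $CHd\,\theta\log(1/\theta)$. A class contains at most $(d+1)^H$ count vectors. Let $\log\mu_\alpha$ be the explicit part evaluated at $z_\alpha$. Since $d<p$,
\[ \frac1p\Big|\log\frac{\mu_\alpha}{\Vol(\Omega_\alpha)}\Big|\le CH\Big(\theta\log\frac1\theta+\frac{\log(p+1)}p\Big)\le h \]
for small $\theta$ and large $p_0$. For a representative $z$, let $\mu(z)$ be the sum of $\mu_\alpha$ over those $\alpha$ with $\dG(z,z_\alpha)\le r$. Then
\[ e^{-hp}\vol_{r-2h}(z)\le\mu(z)\le e^{hp}\vol_{r+2h}(z). \]
By~\eqref{eq:doubling}, the computable weight $\hat\omega=e^{-V}\mu^{-1/p}$ satisfies $|\log(\hat\omega/\omega_r)|\le C_rh$.

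\emph{Part 3: the distance.} Join representatives $z,z'$ with $\dG(z,z')\le\sqrt h$ by an edge of length $\frac12(\hat\omega(z)+\hat\omega(z'))\dG(z,z')$. Let $\dhat$ be the shortest path distance. By~\eqref{eq:omega}, each edge has length at least $(1-C_r\sqrt h)\dr(z,z')$, so $\dhat\ge\dr-C_r\sqrt h$.

Conversely, a curve that nearly realises $\dr$ has unweighted length at most $C_r$. Cut it into at most $C_r/\sqrt h$ arcs of length at most $\sqrt h/2$, and replace the endpoints of the arcs by their representatives. For small $h$ this gives a path in the graph. By~\eqref{eq:omega}, the length of each edge exceeds the weighted length of its arc by at most $C_rh$. Hence $|\dhat-\dr|\le C_r\sqrt h$.

Let $\cZ$ consist of the representatives and the points $a_i$, and give each $a_i$ the distances of its representative. Every class has $\dr$-diameter at most $C_rh$. For small $h$, all the hypotheses of Theorem~\ref{thm:red} therefore hold. Solve~\eqref{eq:lip}, whose size is bounded independently of $d$ and $p$, and put $\hat u=v(z_\alpha)$ on $\Omega_\alpha$. By invariance and~\eqref{eq:apriori}, $|\hat u-u_V|\le\eps/2+Ch^\beta\le\eps$. To evaluate $\hat u(x)$ one only has to compute the counts $n_{t,j}(x)$.

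\emph{Part 4: the case $p<p_0$.} Now $d<p_0$ as well, and a Ritz method is enough. In this part constants may depend on $p_0$, and $h$ is a new small parameter. Take continuous piecewise multilinear functions on a mesh of size $h$, and move each $a_i$ to a nearest node. By Theorem~\ref{thm:stab}, the new minimiser $u$ differs from $u_V$ by $O(h^\beta)$.

Apply $P$ with $R=h^{1/4}$. The estimates \eqref{eq:Pf} and \eqref{eq:harnack}, the latter with $z=x$, do not use invariance. They give $|Pu-u|\le CR^\beta$ and $[Pu]_V\le(1+CR)[u]_V$. The second derivatives of $Pu$ are $O(R^{-2})$, so interpolation changes its gradient by $O(h^{1/2})$. We restore the labels by adding the interpolant of a function whose size and Lipschitz constant are $O(R^\beta)$. Hence the Ritz space contains an admissible $f$ with $|f|\le2$ and $[f]_V\le[u]_V+O(h^{\beta/4})$.

A search over a fine grid of nodal values, with energies computed by Riemann sums, finds an admissible $f$ obeying the same energy bound. The cost is bounded in terms of $h$, $p_0$ and $A$. Clarkson's inequality and the minimality of $u$ give $[\frac12(f-u)]_V^p\le\frac12([f]_V^p-[u]_V^p)$. By Lemma~\ref{lem:morrey}, $\hat u=f$ has the required accuracy when $h$ is small.
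\end{proof}

\subsection{The Full Algorithm}

The original problem need not have any symmetry. The algorithm creates symmetry by rounding.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Run the estimator in the proof of Theorem~\ref{thm:samples} with accuracy $\eps/3$. If $d<d_0$, apply Proposition~\ref{prop:solver} to $\hat V$, with each coordinate as a block of its own type. From now on let $d\ge d_0$, and call a quantity bounded if it has a bound independent of $d$ and $p$.

The members of $\cN$ are products over the blocks, and each factor ranges independently over a list of bounded length. We compute the normalising constant of each possible factor to within a factor $e^{\delta/2}$, using a Riemann sum of bounded size. This determines every $q\in\cN$ up to a constant factor between $e^{-\delta d/2}$ and $e^{\delta d/2}$, which is accurate enough for both steps of Definition~\ref{def:est}. The first maximisation is carried out block by block, and the number of sets $S$ is bounded. So all the $\hat q_j$ are found in $O(d)$ operations.

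Let $\tilde V$ be $\frac2p\log\hat\rho$, computed with the approximate normalising constants. It is within $\delta$ of $\hat V$, satisfies \ref{B1} with $A=2kL+1$, and can be evaluated in $O(d)$ operations. Round every coordinate of every $a_i$ down to a multiple of $\delta$, obtaining points $\tilde a_i$. For small $\delta$ these are $s/2$-separated. By Theorem~\ref{thm:stab}, the two changes move the minimiser by at most $\eps/3$, after decreasing $\delta$ at the outset if necessary.

Order the coordinates in each block. Give two blocks the same type if they have the same size and, when their coordinates are identified in order,
\begin{itemize}
\item each $\tilde a_i$ has the same values on both blocks, and
\item each $\hat q_j$ uses the same members of $\cF$, acting on the same coordinates, on both blocks.
\end{itemize}
Since $N$, $n$, $|\cF|$, $1/\delta$ and the block size are bounded, so is the number of types. The blocks can therefore be sorted in $O(d)$ operations. The resulting group fixes each $\tilde a_i$ and leaves each $\hat q_j$, and hence $\tilde V$, invariant. Proposition~\ref{prop:solver} with accuracy $\eps/3$ completes the proof.
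\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $p=\kappa d$, $y_1=0$ and $y_2=1$. We use densities $\rho\propto e^{p\lambda W/2}$, for which $u_\rho=u_{\lambda W}$. The constant $\lambda$ will be large but independent of $d$. The following lemma shows that a point takes the label which it can reach without passing through the narrowest bottleneck.

\begin{lemma}\label{lem:neck}
Let $W$ be $\Lambda$-Lipschitz, where $\Lambda\ge1$, and let $w\in\bbR$ and $0<\sigma\le1$. Suppose that some admissible $\Lambda$-Lipschitz $f$ has $Df=0$ a.e.\ on $\{W>w\}$. Suppose also that $x$ is joined to $a_i$ by a curve in $\Omega$ of length at most $\Lambda$ on which $W\ge w+3\sigma$. Then for all $\lambda>0$
\[ |u_{\lambda W}(x)-y_i|\le C(\kappa,\Lambda,\sigma)\,e^{-\lambda\sigma}. \]
\end{lemma}

\begin{proof}
Let $u=u_{\lambda W}$. Then $[u]_{\lambda W}\le[f]_{\lambda W}\le\Lambda e^{\lambda w}$, so the $L^p$ norm of $Du$ on $\{W\ge w+\sigma\}$ is at most $\Lambda e^{-\lambda\sigma}$. This set contains every ball of radius $2\sigma/\Lambda$ centred on the curve. Cut the curve into arcs of length at most $\sigma/\Lambda$ and apply Lemma~\ref{lem:morrey} to each.
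\end{proof}

\subsection{Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $W(x)=\bar x$ be the mean of the coordinates, which is $1$-Lipschitz. Then $\rho\propto\exp(\frac{\kappa\lambda}2\sum_ix_i)$ is a product density. Let $a_1=0.6\cdot\one$. Let $a_2$ have its first $d/4$ coordinates equal to $0$ and the others equal to $1$. We have $\|a_1-\one\|=0.4$, $\|a_2-\one\|=0.5$ and $\|a_1-a_2\|>0.4$.

Let $B=B(\one,0.04)$. Since $\|x-\one\|^2\le1-\bar x$, we have $W\le0.9984$ outside $B$, whereas $W\ge0.999$ on $[0.999,1]^d$. For large $\lambda$ it follows that
\begin{equation}\label{eq:mass}
\int_{\Omega\setminus B}\rho\dd x\le1000^de^{-0.0003\,p\lambda}\le e^{-d}.
\end{equation}
So all the samples lie in $B$ with probability at least $1-ne^{-d}$.

The admissible function $\min(1,20\|x-a_1\|)$ is constant on $\{W>0.65\}$. On the segment from any point of $B$ to $a_2$ we have $W\ge0.75$. By Lemma~\ref{lem:neck}, $u_\rho\ge0.9$ on $B$ for large $\lambda$.

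On the other hand, every point of $B$ is closer to $a_1$ than to $a_2$. The weights $\eta_1,\eta_2$ of its edges to these two points thus satisfy $\eta_1\ge\eta_2$, and $\eta_1|t|^p+\eta_2|1-t|^p$ is non-decreasing for $t\ge\frac12$. Replacing each $f(X_j)$ by $\min(f(X_j),\frac12)$ therefore does not increase~\eqref{eq:graph}. The minimiser on a connected graph is unique, so $f(X_j)\le\frac12$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Keep the notation above. Let $S$ be the segment from $a_1$ to $\one$, and let $\rho'$ be the density corresponding to the $1$-Lipschitz function
\[ W'(x)=\max\big(\bar x,\ 0.9-\dist(x,S)\big). \]
The distance from $a_2$ to the line $\bbR\one$ is $\sqrt3/4$, so $W'\le0.8$ on $B(a_2,0.05)$. We also have $W'\ge0.9$ on $S$. Lemma~\ref{lem:neck} with $f=(1-20\|x-a_2\|)_+$ gives $u_{\rho'}(\one)\le0.1$ for large $\lambda$, while $u_\rho(\one)\ge0.9$.

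Now $W'=W$ on $B$, and \eqref{eq:mass} holds for $\rho'$ by the same proof. The total variation distance between $\rho$ and $\rho'$ is therefore at most $e^{-d}$. An estimator as in the statement tells $\rho^{\otimes n}$ from $\rho'^{\otimes n}$ with both error probabilities at most $\frac13$. This requires $ne^{-d}\ge\frac13$.
\end{proof}

\subsection{Computation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We use two known facts. First, let $\mu$ denote the largest fraction of the edges of a given cubic graph that lie in a cut. There are rational constants $\alpha,g\in(0,1)$ such that it is NP-hard to distinguish $\mu\ge\alpha+g$ from $\mu\le\alpha-g$~\cite{berman}. Second, on any finite set $E$ one can construct in polynomial time an expander of bounded degree, see for example~\cite{alon}. This is a graph for which
\[ Q(t):=\frac1{|E|}\sum_{e,e'\text{ adjacent}}(t_e-t_{e'})^2\ge c_1\Var(t)\qquad\text{for all }t\in\bbR^E, \]
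where $\Var(t)=\frac1{|E|}\sum_e(t_e-\bar t)^2$ and $c_1>0$ is universal.

Given a cubic graph with edge set $E$, we use one coordinate $t_e$ for each edge and one coordinate $z_i$ for each vertex. Thus $d=\frac53|E|$. Let $\chi_1(t)=(1-4|t-\frac14|)_+$, $\chi_2(t)=(1-4|t-\frac34|)_+$ and $\Theta=\lceil64/(c_1g)\rceil$, and define
\[ W(t,z)=-\Theta Q(t)-\frac1{|E|}\sum_{e=\{i,j\}}\Big((1-\alpha)\chi_1(t_e)+\big(1-(z_i-z_j)^2\big)\chi_2(t_e)\Big). \]
The partial derivatives of $W$ are $O(1/d)$, so its Lipschitz constant is bounded. For fixed $\lambda$, chosen with $\kappa\lambda$ an integer, $\rho$ belongs to $\cQ$ with bounded $k$ and $L$ and with explicit potentials. Let $a_1=(0,0)$, $a_2=(\one,0)$ and $x=(\frac12\one,0)$.

By convexity, $\frac1{|E|}\sum_{\{i,j\}\in E}(z_i-z_j)^2\le\mu$ on the cube, with equality at the indicator $z^*$ of a maximum cut. Replacing each $t_e$ by $\bar t$ in the second term of $W$ changes that term by at most $8\sqrt{\Var(t)}$. Since $8\sqrt v-\Theta c_1v\le g/4$ for all $v\ge0$, we obtain
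\begin{equation}\label{eq:Wbound}
W(t,z)\le-(1-\alpha)\chi_1(\bar t)-(1-\mu)\chi_2(\bar t)+g/4.
\end{equation}

Suppose that $\mu\ge\alpha+g$. By~\eqref{eq:Wbound}, $W\le\alpha-1+g/2$ on the slab $|\bar t-\frac14|\le g/16$. There is an admissible function of $\bar t$ that is linear on this slab and constant on either side of it. Along the polygon $x\to(\frac12\one,z^*)\to(\one,z^*)\to a_2$ we have $W\ge\mu-1\ge\alpha-1+g$. Lemma~\ref{lem:neck} gives $u_\rho(x)\ge0.9$ once $\lambda$ is a large enough constant.

Suppose instead that $\mu\le\alpha-g$. Then $W\le\alpha-1-g/2$ on the slab $|\bar t-\frac34|\le g/16$, while $W\ge\alpha-1$ on the segment from $x$ to $a_1$. In the same way, Lemma~\ref{lem:neck} gives $u_\rho(x)\le0.1$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

For mixtures of Markov random fields, the minimiser of the constrained continuum $p$-Dirichlet energy can be learned to any fixed accuracy from a number of samples independent of the dimension. Under \ref{A5} it can be computed at a cost proportional to that of reading the data. The condition $p>d$ looks like the main difficulty, but it is what makes this possible. The minimiser responds only to changes of size $e^{cp}$ in the density, and at that resolution the problem has boundedly many degrees of freedom. Geometric graphs cannot take advantage of this, and some structure is needed for both estimation and computation.

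The main limitation is the dependence on the accuracy and on the number of labels. For pixel grids, our bound on the size of the reduced problem~\eqref{eq:lip} is doubly exponential in a power of $N/\eps$. We do not know whether there is a scheme whose cost is polynomial in $d$, $N$ and $1/\eps$ together, even for the uniform density. It would also be interesting to find the optimal exponents in Theorems~\ref{thm:samples} and~\ref{thm:stab}, and to learn whether cheaper approximations of the entropy-weighted distance are useful on real data.

\end{document}
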